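# Induction by Enumeration without Tip-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Osherson showed that, for countable languages and countable structures, every solvable problem of the first-order paradigm can be solved by segmental enumerative induction on a suitable set of universal formulas, however the set is enumerated. Their proof rests on a characterization of solvability by "tip-offs." We give a short proof from the definitions. It turns any successful scientist into a single sequence of universal formulas, only finitely many of which are false in any environment for the problem. As in the original theorem, scientists are not required to be computable.

## 1 Introduction

The idea of this paper can be seen in a small game. Nature picks an infinite string of 0's and 1's that is constant from some point on, and reads it to you digit by digit. Your guesses must converge to the digit that repeats forever. Before play begins, write down the statements "digit $n+1$ equals digit $n$," one for each $n$. At every round, strike out those that the data contradict, and announce the answer implied by the data and the remaining statements. Only finitely many of your statements are false, so eventually you are left with just the true ones. From then on you are right. The order of your list makes no difference.

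We shall see that every solvable problem of the first-order paradigm [Kelly, 1996, Martin & Osherson, 1998] can be handled in this way. In that paradigm, which descends from [Gold, 1967], Nature presents a countable structure for a countable language, and the scientist must discover to which of several disjoint classes it belongs. The main theorem of [Martin & Osherson, 2001], their Proposition (44), says that whenever some scientist succeeds, so does "segmental" enumerative induction on a suitable set of universal formulas, taken in any order.

Their proof, the only one we know, begins by quoting the theorem that solvable problems are countable and have tip-offs [Martin & Osherson, 1998, Sec. 3.2]. Tip-offs supply countably many sets of universal formulas. These are combined into a family of disjunctions of conjunctions, designed so that finitely many data can refute infinitely many members at once. A further argument recovers one of the original sets from the members that survive. Our proof needs none of these steps. We obtain the formulas directly from a successful scientist, and only finitely many of them ever have to be refuted.

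The construction borrows a classical idea. Alternately making a scientist change her mind and showing her the next datum is the "locking sequence" argument of [Blum & Blum, 1975]. A first-order version appears in [Martin & Osherson, 1998, Ch. 3]. Locking sequences also underlie the normal forms for learners in [Fulk, 1990] and, for structures, in [Fokina *et al.*, 2019]. What we add is to run the argument on a fixed schedule, so that each step depends on finitely many atomic facts. The assertion that a given step *could not have* changed the scientist's mind is then a universal formula. These are the formulas to be enumerated.[^1]

Sections 2 and 3 recall the definitions. Section 4 proves the theorem. Section 5 is a supplement, which removes tip-offs from the companion result about "discrete" enumerative induction.

[^1]: Two related results should be mentioned. For countable families of isomorphism types, [Bazhenov *et al.*, 2020] characterize learnability by infinitary $\Sigma_2$ sentences, a counterpart of the tip-off theorem. In a topological setting, [Baltag *et al.*, 2016] show that conditioning on a plausibility order, not necessarily well founded, is a universal method. Neither result is used here.

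## 2 Preliminaries

The definitions in this section and the next are those of [Martin & Osherson, 2001].

### 2.1 Formulas and structures

Fix a countable first-order language with equality and variables $v_0, v_1, \ldots$. Predicates, function symbols and constants are all allowed. Every structure $\mathcal S$ has a nonempty countable domain $|\mathcal S|$, possibly finite. A *basic* formula is an atomic formula or the negation of one. A $\forall$ *formula* consists of zero or more universal quantifiers followed by a quantifier-free formula. It may have free variables.

An assignment $h$ to $\mathcal S$ is *full* if it maps the variables onto $|\mathcal S|$. A set $\Gamma$ of formulas is *satisfiable in* $\mathcal S$ if $\mathcal S \models \Gamma[h]$ for some assignment $h$, full or not. For a finite sequence $\bar u$ of variables, $h(\bar u)$ is the tuple of their values. Juxtaposition of sequences denotes concatenation.

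### 2.2 Problems and their solution

**(1) DEFINITION:** A *problem* is a collection $\mathbf P$ of pairwise disjoint, nonempty classes of structures. Its members are called *propositions*.

**(2) DEFINITION:** Let $h$ be a full assignment to $\mathcal S$. An *environment* for $\mathcal S$ and $h$ is an infinite sequence $e$ that lists exactly the basic formulas true in $(\mathcal S,h)$, repetitions allowed. We write $e[k]$ for its first $k$ entries. $\mathit{SEQ}$ is the set of finite initial segments of environments. For $\sigma \in \mathit{SEQ}$, $\bigwedge\sigma$ is the conjunction of its entries (a valid formula if $\sigma$ is empty).

**(3) DEFINITION:** A *scientist* is a partial or total map $\Phi$ from $\mathit{SEQ}$ to classes of structures. It *solves* $\mathbf P$ if, whenever $\mathcal S \in P \in \mathbf P$ and $e$ is an environment for $\mathcal S$ and some full assignment, $\Phi(e[k]) = P$ for cofinitely many $k$. A problem is *solvable* if some scientist solves it.

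We need one familiar fact about environments.

**(4) LEMMA:** Let $e$ be an environment for $\mathcal S$ and $h$, and let the $\forall$ formula $\varphi$ be false in $(\mathcal S,h)$. Then for cofinitely many $k$, $e[k]$ *refutes* $\varphi$, that is, $\bigwedge e[k] \wedge \varphi$ is unsatisfiable.

*Proof:* Write $\varphi = \forall \bar z\,\chi$ with $\chi$ quantifier-free. Since $h$ is onto, some result of substituting variables for $\bar z$ in $\chi$ is false in $(\mathcal S,h)$. This instance follows from $\varphi$, and is refuted once $e[k]$ has decided its finitely many atomic subformulas. ■

## 3 Two enumerative scientists

**(5) DEFINITION:** Let problem $\mathbf P$ be given. A formula or set of formulas $\Gamma$ *selects* $P \in \mathbf P$ if
$$\emptyset \neq \{\mathcal S \in \textstyle\bigcup \mathbf P \mid \Gamma \text{ is satisfiable in } \mathcal S\} \subseteq P.$$
Let $O$ be a well ordering of a set of formulas, and let $\sigma \in \mathit{SEQ}$.

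(a) For an initial segment $\mathbf s$ of $O$, let $\mathit{satform}(\mathbf s,\sigma)$ consist of those formulas $\bigwedge\sigma \wedge \psi$, $\psi \in \mathbf s$, that are satisfiable. The *segmental* scientist $\Psi[\mathbf P,O]$ conjectures $P$ on $\sigma$ if $\mathit{satform}(\mathbf s,\sigma)$ selects $P$ for some initial segment $\mathbf s$.

(b) The *discrete* scientist $\Delta[\mathbf P,O]$ finds the first $\psi \in O$ such that $\bigwedge\sigma \wedge \psi$ selects a member of $\mathbf P$, and conjectures that member on $\sigma$.

Each scientist is undefined on $\sigma$ if nothing is selected.

In (a) the conjecture is unique. Indeed, initial segments are nested, and nested nonempty classes cannot lie in disjoint propositions. As in Martin and Osherson's proof, $O$ counts as an initial segment of itself.

## 4 The segmental case

Here is their Proposition (44), with an additional clause that comes out of the proof.

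**(6) THEOREM:** For every solvable problem $\mathbf P$ there is a set $X$ of $\forall$ formulas such that $\Psi[\mathbf P,E]$ solves $\mathbf P$ for every enumeration, indeed every well ordering, $E$ of $X$. Moreover, if $\mathcal S \in \bigcup\mathbf P$ and $h$ is a full assignment to $\mathcal S$, then only finitely many members of $X$ are false in $(\mathcal S,h)$.

For the rest of the section, fix a scientist $\Phi$ that solves $\mathbf P$. By extending $\Phi$ arbitrarily, we may suppose that it is total.

### 4.1 Provoking the scientist

List the atomic formulas as $\alpha_0,\alpha_1,\ldots$ so that the variables of $\alpha_i$ are among $v_0 \ldots v_i$. (Insert copies of $v_0 = v_0$ where necessary.) A tuple $\bar a = a_0 \ldots a_{\ell-1}$ from a structure $\mathcal S$ yields a member of $\mathit{SEQ}$ of length $\ell$. Its $i$th entry is $\alpha_i$ or $\neg\alpha_i$, whichever is true when $v_0 \ldots v_{\ell-1}$ denote $\bar a$.[^2] Let $\Phi_{\mathcal S}(\bar a)$ be the conjecture of $\Phi$ on this sequence. Along a listing of $|\mathcal S|$, these sequences are the initial segments of an environment. Hence:

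**(7)** If $\mathcal S \in P \in \mathbf P$ and $a_0,a_1,\ldots$ lists $|\mathcal S|$, repetitions allowed, then $\Phi_{\mathcal S}(a_0 \ldots a_{\ell-1}) = P$ for cofinitely many $\ell$.

[^2]: This way of attaching finitely many facts to a tuple is standard in computable structure theory; see [Ash & Knight, 2000].

Fix a list $\bar y_0,\bar y_1,\ldots$ of the nonempty finite sequences of variables in which each occurs infinitely often. Given any structure $\mathcal S$ and any assignment $h$ to it, we define tuples $\bar c_n = \bar c_n(\mathcal S,h)$. Let $\bar c_0$ be empty, and set:

**(8)**
$$\bar c_{n+1} = \begin{cases} \bar c_n & \text{if } \Phi_{\mathcal S}(\bar c_n\, h(\bar y_n)) = \Phi_{\mathcal S}(\bar c_n),\\[2pt] \bar c_n\, h(\bar y_n)\, h(v_0 \ldots v_n) & \text{otherwise.}\end{cases}$$

So step $n$ tries $h(\bar y_n)$ on the scientist, and keeps it only if it changes her mind. Our $n$th formula says that no tuple of that length would have changed her mind.

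**(9) LEMMA:** For each $n$ there are a finite set $A_n$ of atomic formulas and a $\forall$ formula $\theta_n$ with the following properties, where $(\mathcal S,h)$ ranges over all structures and assignments.

(a) $\Phi_{\mathcal S}(\bar c_n)$ depends only on which members of $A_n$ are true in $(\mathcal S,h)$.

(b) $\mathcal S \models \theta_n[h]$ iff $\Phi_{\mathcal S}(\bar c_n \bar b) = \Phi_{\mathcal S}(\bar c_n)$ for every tuple $\bar b$ from $\mathcal S$ of the same length as $\bar y_n$.

*Proof:* For a sequence $\bar u$ of $\ell$ variables, $\Phi_{\mathcal S}(h(\bar u))$ is determined by the truth values of $\ell$ atomic formulas, namely $\alpha_0 \ldots \alpha_{\ell-1}$ with $\bar u$ substituted for $v_0 \ldots v_{\ell-1}$. Let $\bar w$ be the concatenation of the blocks $\bar y_i v_0 \ldots v_i$ for $i<n$, and let $A_n$ collect these atomic formulas for all subsequences $\bar u$ of $\bar w$. The first $n$ steps of (8) consult $\Phi_{\mathcal S}$ only on tuples $h(\bar u)$ with $\bar u$ such a subsequence. So the truth values of $A_n$ determine which blocks are kept in $\bar c_n$, and then also $\Phi_{\mathcal S}(\bar c_n)$. This proves (a).

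Let $\bar z$ be a sequence of distinct variables not in $\bar w$, of the same length as $\bar y_n$. By the same reasoning with subsequences of $\bar w\bar z$, whether $\Phi_{\mathcal S}(\bar c_n\, h(\bar z)) = \Phi_{\mathcal S}(\bar c_n)$ is a truth function of a fixed finite set of atomic formulas. So the equation is expressed by a quantifier-free formula $\chi$. Since $\bar c_n$ does not depend on the values of $\bar z$, the formula $\theta_n = \forall\bar z\,\chi$ satisfies (b). ■

### 4.2 Why the formulas work

The $\theta_n$ behave like the statements in the opening game: almost all are true, and any tail of them guarantees that the current guess is correct.

**(10) LEMMA:** Let $\mathcal S \in P \in \mathbf P$, and let $h$ be an assignment to $\mathcal S$.

(a) If $h$ is full, then $\mathcal S \models \theta_n[h]$ for cofinitely many $n$.

(b) Whether or not $h$ is full, if $\mathcal S \models \theta_n[h]$ for all $n \geq m$, then $\Phi_{\mathcal S}(\bar c_m) = P$.

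*Proof:* (a) Suppose that the second case of (8) occurs for infinitely many $n$. Then the $\bar c_n$ build up an infinite sequence, which lists $|\mathcal S|$ because it contains $h(v_0 \ldots v_n)$ for each such $n$. For each such $n$, moreover, $\Phi_{\mathcal S}$ takes different values on the initial segments $\bar c_n$ and $\bar c_n\, h(\bar y_n)$. This contradicts (7).

So there is $m$ such that the first case occurs for all $n \geq m$, and $\bar c_n = \bar c_m$ for these $n$. Since $h$ is onto, every nonempty tuple $\bar b$ equals $h(\bar y_n)$ for some $n \geq m$, whence $\Phi_{\mathcal S}(\bar c_m\bar b) = \Phi_{\mathcal S}(\bar c_m)$. By Lemma (9)b, $\theta_n$ holds for all $n \geq m$.

(b) Taking $\bar b = h(\bar y_n)$ in Lemma (9)b shows that $\bar c_{n+1} = \bar c_n$ whenever $\theta_n$ holds. So $\bar c_n = \bar c_m$ for all $n \geq m$. The $\bar y_n$ with $n \geq m$ have all positive lengths, so $\Phi_{\mathcal S}(\bar c_m\bar b) = \Phi_{\mathcal S}(\bar c_m)$ for every tuple $\bar b$. Extend $\bar c_m$ to a listing of $|\mathcal S|$ and apply (7). ■

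*Proof of Theorem (6):* Let $X = \{\theta_0,\theta_1,\ldots\}$, and let $E$ be any well ordering of $X$. Let $\mathcal S \in P \in \mathbf P$, full assignment $h$ to $\mathcal S$, and environment $e$ for $\mathcal S$ and $h$ be given. By Lemma (10)a there is $m$ such that $\mathcal S \models \theta_n[h]$ for all $n \geq m$. This gives the last clause of the theorem.

For all sufficiently large $k$, $e[k]$ decides every member of $A_m$ and, by Lemma (4), refutes the finitely many members of $X$ that are false in $(\mathcal S,h)$. For such $k$,
$$\mathit{satform}(E,e[k]) = \{\textstyle\bigwedge e[k] \wedge \theta_n \mid \mathcal S \models \theta_n[h]\}.$$
This set is satisfied by $(\mathcal S,h)$. Suppose that it is also satisfied by $(\mathcal T,g)$, where $\mathcal T \in Q \in \mathbf P$. Then $(\mathcal T,g)$ satisfies $\theta_n$ for all $n \geq m$, and agrees with $(\mathcal S,h)$ on $A_m$. By Lemmas (10)b and (9)a,
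$$Q = \Phi_{\mathcal T}(\bar c_m(\mathcal T,g)) = \Phi_{\mathcal S}(\bar c_m(\mathcal S,h)) = P.$$
Hence $\mathit{satform}(E,e[k])$ selects $P$, and $\Psi[\mathbf P,E](e[k]) = P$. ■

## 5 The discrete case

Discrete enumerative induction does not solve every solvable problem. But when it succeeds with $\forall$ formulas, it too can be made independent of their order. These are Propositions (60) and (51) of [Martin & Osherson, 2001], and the latter is proved there from tip-offs. Attending to changes of mind again gives a direct argument.

**(11) PROPOSITION:** Suppose that $\Delta[\mathbf P,O]$ solves $\mathbf P$ for some well ordering $O$ of a set of $\forall$ formulas. Then there is a set $Y$ of $\forall$ formulas such that $\Delta[\mathbf P,E]$ solves $\mathbf P$ for every well ordering $E$ of $Y$.

*Proof:* Let $\Phi = \Delta[\mathbf P,O]$. Call $\tau \in \mathit{SEQ}$ *orderly* if its $i$th entry is $\alpha_i$ or $\neg\alpha_i$ for every position $i$. Write $\rho \subseteq \tau$ if $\rho$ is an initial segment of $\tau$. For each orderly $\tau$ on which $\Phi$ is defined, choose $\psi_\tau \in O$ such that $\bigwedge\tau \wedge \psi_\tau$ selects $\Phi(\tau)$. Let $\tau^-$ be the shortest initial segment of $\tau$ such that $\Phi(\rho) = \Phi(\tau)$ whenever $\tau^- \subseteq \rho \subseteq \tau$. Let $\delta_\tau$ be a $\forall$ formula equivalent to
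$$\textstyle\bigwedge\tau^- \rightarrow (\bigwedge\tau \wedge \psi_\tau),$$
and let $Y$ be the set of all the $\delta_\tau$.

Let $\mathcal S \in P \in \mathbf P$, full assignment $h$ to $\mathcal S$, and environment $e$ for $\mathcal S$ and $h$ be given. Below, "true" and "false" refer to $(\mathcal S,h)$. Let $d$ be the environment for $\mathcal S$ and $h$ whose initial segments are orderly, and choose $m$ with $\Phi(d[\ell]) = P$ for all $\ell \geq m$. By Lemma (4), for all sufficiently large $k$, $e[k]$ contains every entry of $d[m]$ and refutes every false $\delta_\tau$ with $\tau \subseteq d[m]$. Fix such a $k$. It suffices to show that none of the formulas $\bigwedge e[k] \wedge \delta_\tau$ selects a proposition other than $P$, and that one of them selects $P$.

If $\delta_\tau$ is true, then $\bigwedge e[k] \wedge \delta_\tau$ is satisfiable in $\mathcal S$, so it can select only $P$. Suppose that $\delta_\tau$ is false but not refuted by $e[k]$. Then $\tau^-$ is an initial segment of $d$, and $\tau^- \subseteq d[m]$ by its minimality. So $\bigwedge e[k] \wedge \delta_\tau$ implies $\bigwedge\tau \wedge \psi_\tau$. In particular, the orderly sequences $\tau$ and $d[m]$ are jointly consistent, so one extends the other. The choice of $k$ excludes $\tau \subseteq d[m]$. Hence $\tau^- \subseteq d[m] \subseteq \tau$, so $\Phi(\tau) = P$, and again only $P$ can be selected.

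Finally, take $\tau = d[\ell]$ with $\ell \geq m$ so large that $\tau$ contains every entry of $e[k]$. Then $\tau^- \subseteq d[m]$. So $\bigwedge e[k] \wedge \delta_\tau$ is equivalent to $\bigwedge\tau \wedge \psi_\tau$, which selects $P$. ■

## 6 Concluding remarks

In Martin and Osherson's terminology, Theorem (6) bounds the segmental $\forall$-type of a solvable problem by $\omega$, and Proposition (11) does the same for its discrete $\forall$-type when that is defined. Neither bound requires a characterization of solvability, or even the fact that solvable problems are countable.

Order independence also receives a simple explanation in the segmental case. The formulas can be chosen so that, after finitely many data from any environment for the problem, all the unrefuted ones are true and together with the data they settle the question. No priority among them is then needed.

Our construction makes no attempt to use short formulas or few of them. It therefore says nothing new about finite types, or about the use of types to measure the difficulty of problems.
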